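# Approachability Beyond Fast and Slow: Every Real Exponent Occurs for Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a learner can drive its average payoff to a polytope in a finite repeated game with vector payoffs. Blackwell's theorem gives expected distance $O(n^{-1/2})$, the *slow* rate, and Mannor and Perchet gave conditions for the *fast* rate $O(1/n)$. We show that every exponent between these two occurs. For each real $\alpha\in(1/2,1)$, we construct a game and a polytope for which no strategy achieves $o(n^{-\alpha})$, and we give an algorithm that achieves $n^{-\alpha}$ up to logarithmic factors. All these exponents also occur when the horizon is known. The exponent can be transcendental even when the game and the polytope have integer data. Our algorithm steers realized outcomes using an action of mean zero, and we prove that strategies that ignore these outcomes are polynomially slower.

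## 1 Introduction

Approachability (Blackwell, 1956) is a basic model of online learning with several objectives. A learner plays against Nature and wants its average vector payoff to converge to a target set. Regret minimization, calibration and learning under long-term constraints can all be written in this form (Abernethy et al., 2011).

Every approachable convex set can be approached at rate $n^{-1/2}$. Mannor and Perchet (2013) gave geometric conditions under which this rate is optimal, and others under which it improves to $1/n$. This leaves the question of which rates lie between the two.

For curved targets the question is easy. If the payoff is $(\pm1,0)$, decided by matching pennies, the target $\{(u,v):v\ge |u|^{2\alpha}\}$ has rate $n^{-\alpha}$. A polytope has no curvature to supply such an exponent. One might therefore expect finite games with polytope targets to have only two exponents, or at most countably many. We show that they have a continuum.

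Our starting point is the G-tracking rule of Shahverdikondori et al. (2025) for best arm identification with post-action context. It controls the observed frequencies of a random outcome instead of the frequencies of the actions, and it aims beyond its target. That paper also shows that an arm with a poor mean can be worth playing for the outcomes it produces. These ideas have analogues in our algorithm for approachability, where the average payoff is a linear function of outcome frequencies. We use none of that paper's lemmas.

**Motivating Example.** Suppose a learner needs a safety margin $D$, and buying a margin $R$ costs $R^\beta$, with $\beta<1$. The learner may instead run a fair planar random walk until it enters a safe cone. The walk reaches distance $B\gg D$ first with probability about $(D/B)^\kappa$, where $\kappa$ depends continuously on the angle of the cone. Buying only after such a failure costs $(D/B)^\kappa B^\beta$ on average, which is less than $D^\beta$ when $\kappa>\beta$.

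Patience has a price, since a failed walk spends about $B^2$ of the $n$ rounds at distance $B$. The balance $B^3/n=B^\beta$ fixes $B$, and the angle survives in the final exponent.

**Comparison to closely related work.** The closest work is Mannor and Perchet (2013), whose criterion of expected distance we use. For counter systems without an adversary, Ajdarów (2025) shows that polynomial survival times have integer exponents. This corresponds to rates $n^{1/m-1}$, with $m$ an integer, under a pathwise criterion. To our knowledge, no published work determines the set of exponents for polytopes. Appendix A discusses further work and credits the classical tools we use.

**Contributions.** We introduce *cascade games* and prove lower and upper bounds for them that match up to logarithmic factors. Their exponents fill $(1/2,1)$, both for anytime strategies and for a known horizon. We also show that ignoring realized outcomes, or not knowing the horizon, can cost a polynomial factor.

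## 2 Preliminaries and Problem Setup

**Notations.** We write $x_+=\max(x,0)$ and identify $\mathbb R^2$ with $\mathbb C$. The positive constants $c,C$ depend only on the game and may change from line to line.

**Approachability problem.** A game consists of finite action sets $\mathcal X,\mathcal Y$ and a payoff map $g$ from $\mathcal X\times\mathcal Y$ to a Euclidean space. In round $t$, the learner and Nature simultaneously choose $X_t$ and $Y_t$, possibly at random, and then observe both choices. Let $S_n=\sum_{t\le n}g(X_t,Y_t)$. For a target $\mathcal C$ and a learner strategy $\sigma$, define

$$\mathrm{err}_n(\sigma)=\sup_{\nu}\ \mathbb E_{\sigma,\nu}\big[\mathrm{dist}(S_n/n,\mathcal C)\big],$$

where $\nu$ ranges over Nature's strategies. The target is *approachable* if $\mathrm{err}_n(\sigma)\to0$ for some $\sigma$. Its *anytime exponent* and *known-horizon exponent* are

$$\alpha^*=\sup\{a\le1:\ \exists\sigma,\ \mathrm{err}_n(\sigma)=O(n^{-a})\},\qquad 
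\alpha^{\rm kh}=\sup\{a\le1:\ \inf_\sigma\mathrm{err}_n(\sigma)=O(n^{-a})\}.$$

The cap at $1$ means that we do not distinguish among fast targets.

**Summary of Assumptions.** The game is finite and known, payoffs are deterministic, and the target is a polytope. Nature may be adaptive.

### 2.1 General Bound and Main Result

Blackwell (1956) proved that every approachable closed convex set admits a strategy with $\mathrm{err}_n=O(n^{-1/2})$. Hence $1/2\le\alpha^*\le\alpha^{\rm kh}\le1$. There is no other restriction on the value of either exponent.

**Theorem 2.1 (All Exponents Occur).** *Over finite games and approachable polytopes, the set of values of $\alpha^*$ is exactly $[1/2,1]$, and so is the set of values of $\alpha^{\rm kh}$. Games with payoff coordinates in $\{-1,0,1\}$ suffice.*

## 3 Cascade Games

Fix integers $k\ge1$ and $A_1,\dots,A_{k+1}\ge1$, and set

$$\beta_i=\frac{A_i}{A_i+1},\qquad \eta_0=\frac12,\qquad \eta_i=\eta_{i-1}\beta_i,\qquad \eta=\eta_k,\qquad \beta=\beta_{k+1}.$$

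Fix also a real $\kappa\in(\beta,1)$. The game has the following components. In every round, each player chooses one action in each component.

* **Source.** The learner chooses $s\in\{\pm1\}$. Nature chooses $\xi\in\{\pm1\}$ or *freeze*. The coordinate $z_0$ changes by $s\xi$, or by $0$ under freeze.
* **Markets $i=1,\dots,k+1$.** Write $A=A_i$. The learner either *rests* or chooses $(a,s)\in\{0,\dots,A-1\}\times\{\pm1\}$. Nature either freezes or chooses bits $y_1,\dots,y_{A-1}$ and a sign $\xi$. Put $y_0=1$ and $y_A=0$. The tokens $Q_i$, fees $r_i$ and noise $z_i$ change by

$$\begin{cases}(0,0,0)&\text{if the learner rests},\\ (1,0,0)&\text{if the learner is active and Nature freezes},\\ (y_a,\ y_{a+1},\ s\xi)&\text{otherwise.}\end{cases}$$

* **Walk.** The learner rests or chooses $u\in\{\pm1,\pm\mathrm i\}$. Nature chooses $v$ in the same set. The position $W\in\mathbb C$ changes by $uv$, or by $0$ if the learner rests.

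Define the *debts* $d_0=|z_0|$ and $d_i=|r_i|+|z_i|$. Let

$$\varphi_0=\frac{\pi}{2\kappa}\in\Big(\frac\pi2,\pi\Big),\qquad \lambda=-\cot\varphi_0>0,\qquad f(\zeta)=\operatorname{Re}\zeta+\lambda|\operatorname{Im}\zeta|.$$

The function $f$ is subadditive and $\Lambda$-Lipschitz, with $\Lambda=1+\lambda$. It satisfies $f(\zeta+x)=f(\zeta)+x$ for real $x$. For $\zeta\ne0$, we have $f(\zeta)>0$ exactly when $|\arg\zeta|<\varphi_0$.

Each debt must be covered by the next market's tokens, and the walk can help to cover $d_k$. The total violation is

$$V=\sum_{i=1}^k(d_{i-1}-Q_i)_+ +\big(f(W)+d_k-Q_{k+1}\big)_+ +d_{k+1}.$$

The set $\mathcal K=\{V=0\}$ is a polyhedral cone in $\mathbb R^{3k+6}$. The target $\mathcal C$ is its intersection with the cube $[-(3k+6),3k+6]^{3k+6}$.

Projection onto $\mathcal K$ does not increase the norm, so the cube does not affect distances from average payoffs. We can reach $\mathcal K$ by raising each $Q_i$ by its shortfall and setting $r_{k+1}=z_{k+1}=0$. Since $V$ is also Lipschitz,

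$$c\,V(S_n)\le n\,\mathrm{dist}(S_n/n,\mathcal C)\le V(S_n).\tag{1}$$

Finally, define

$$b=\frac1{3-\beta},\qquad \gamma=\kappa\eta-(\kappa-\beta)b.$$

We call the game *admissible* if $\eta<b$ and $\gamma>0$.

### 3.1 Lower Bound

In a market of order $A$, Nature's *tapering strategy* is the following. If the learner has been active there in $m$ earlier rounds, set $w=(m+1)^{-1/(2A)}$. Draw $y_a\sim\mathrm{Bernoulli}(w^a)$ and a uniform sign $\xi$, all independently. This one strategy makes tokens expensive at every scale.

**Lemma 3.1.** *Suppose Nature uses the tapering strategy in market $i$ up to a bounded stopping time $\tau$. Then, for every learner strategy and every $R>0$,*

$$\mathbb P\big(Q_i(\tau)\ge R\big)\le16A_i\big(1+\mathbb E\,d_i(\tau)\big)R^{-\beta_i}.$$

The source creates a debt of order $n^{1/2}$, and covering a debt $R$ in market $i$ creates a new debt of order $R^{\beta_i}$. Thus $d_k$ is of order $n^\eta$. The next theorem limits how much the walk can save.

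**Theorem 3.2 (Lower Bound).** *In an admissible cascade game, every strategy $\sigma$ satisfies $\max_{t\le2n}t\,\mathrm{err}_t(\sigma)\ge cn^\gamma$ for all large $n$. In particular, $\mathrm{err}_n(\sigma)\ge cn^{\gamma-1}$ for infinitely many $n$.*

### 3.2 Learning Algorithm

**Sampling Rule.** The routine $\mathrm{Buy}(R)$ operates in market $i$, for an integer $R\ge2^{A_i+1}$. Set $q=R^{-1/(A_i+1)}$. In each round, draw $a$ with probability $p_a\propto q^{A_i-1-a}$, and draw $s$ uniformly. Stop after collecting $R$ tokens or after $\lceil4A_iR^{2\beta_i}\rceil$ rounds, whichever comes first.

The debt *generated* over a time interval is $|\Delta r_i|+|\Delta z_i|$, where $\Delta$ denotes the change over that interval. For the source it is $|\Delta z_0|$.

**Lemma 3.3.** *Against any Nature, $\mathrm{Buy}(R)$ collects $R$ tokens with probability at least $1-e^{-R}$. For every $\ell\ge1$, with probability at least $1-3e^{-\ell}$, the debt generated since its start never exceeds $C\ell R^{\beta_i}$.*

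**Stopping Rule.** Let $\rho\ge2$ be the constant of Lemma C.1, and let

$$U=\{\zeta:\ f(\zeta)>0,\ |\zeta|>\rho\}.$$

The routine $\mathrm{Walk}(D,B)$ plays uniform actions in the walk component and monitors $\zeta=D+\Delta W$. The shift by $D$ makes it aim beyond the boundary of the target. It stops when $\zeta\notin U$, when $|\zeta|\ge B$, or after $\lceil B^2\rceil$ steps. It *succeeds* if $\zeta\notin U$ at that time, and *fails* otherwise.

**Lemma 3.4.** *Suppose $2\Lambda\rho\le D<B$ and $B$ is sufficiently large. Put $\epsilon=(D/B)^\kappa\log B$. Then $\mathrm{Walk}(D,B)$ fails with probability at most $C\epsilon$, and its expected duration is at most $C\epsilon B^2$. On success, $f(\Delta W)\le-D/2$.*

The algorithm builds in each epoch the margins needed for the next one. Epoch $j$ consists of the rounds $2^j\le t<2^{j+1}$. Define

$$R_i(j)=\lceil j^{2i+2}2^{j\eta_i}\rceil\quad(0\le i\le k),\qquad B_j=2^{jb}.$$

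> **Algorithm 1: Walk and Buy**
>
> Always draw the source sign uniformly. Rest in every other component unless a routine is running there. In each epoch $j\ge j_0$, where $j_0$ is a large constant:
>
> 1. From the first round, run $\mathrm{Buy}(R_{i-1}(j))$ in market $i$, in parallel for $i=1,\dots,k$.
> 2. Independently draw a starting round, uniformly from the first half of the epoch.
> 3. From that round, run $\mathrm{Walk}(2R_k(j),B_j)$.
> 4. If the walk fails, immediately run $\mathrm{Buy}(\lceil\Lambda(B_j+1)\rceil)$ in market $k+1$.

The random start makes it unlikely that any given round falls inside a long excursion.

**Theorem 3.5 (Upper Bound).** *In an admissible cascade game, Algorithm 1 satisfies $\mathrm{err}_n\le Cn^{\gamma-1}(\log n)^{2k+3}$ for all $n\ge2$. Hence $\alpha^*=1-\gamma$.*

## 4 Sub-Optimality of Ignoring Side Information

### 4.1 Realized Outcomes

When the learner randomizes uniformly, the walk has mean zero whatever Nature does. Its benefit comes from deciding when to stop. Call a strategy *blind* if it does not depend on Nature's past actions in the walk component.

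**Proposition 4.1.** *In a cascade game, every blind strategy satisfies $\mathrm{err}_n\ge cn^{\eta\beta-1}$ for all large $n$, even if it knows $n$.*

In an admissible game, $\eta\beta-\gamma=(\kappa-\beta)(b-\eta)>0$. Blind strategies therefore lose a polynomial factor.

### 4.2 The Horizon

A learner that knows $n$ pays nothing for an excursion that ends before round $n$. It can then let the walk reach distance of order $\sqrt n$.

**Theorem 4.2 (Known Horizon).** *Suppose $\gamma'=\kappa\eta-(\kappa-\beta)/2>0$. Then, for all large $n$,*

$$c\,n^{\gamma'-1}/\log n\ \le\ \inf_\sigma\mathrm{err}_n(\sigma)\ \le\ Cn^{\gamma'-1}(\log n)^{2k+3}.$$

Since $b<1/2$, we have $\gamma'<\gamma$.

## 5 An Explicit Instance

Take $k=1$, $A_1=A_2=1$ and $\lambda=2$. The game has nine coordinates, and the polytope is given by inequalities with integer coefficients. Here $\eta=1/4$, $\beta=1/2$, $b=2/5$ and

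$$\kappa=\frac{\pi}{2\pi-2\arctan(1/2)}\approx0.5866.$$

| Strategies | Best exponent |
|---|---|
| Blind | at most $7/8=0.875$ |
| Anytime | $4/5+3\kappa/20\approx0.8880$ |
| Known horizon | $3/4+\kappa/4\approx0.8966$ |

The last two exponents are transcendental. Indeed, $e^{\mathrm i\pi/\kappa}=(3-4\mathrm i)/5$ is not a root of unity, because the only roots of unity in $\mathbb Q(\mathrm i)$ are $\pm1$ and $\pm\mathrm i$. So $1/\kappa$ is irrational. If it were algebraic, the Gelfond–Schneider theorem would make $e^{\mathrm i\pi/\kappa}$ transcendental, which it is not.

## 6 Conclusion

We determined all exponents between slow and fast approachability of polytopes, with and without knowledge of the horizon. Our bounds match up to logarithmic factors, which we have not removed. We do not give a formula for the exponent of an arbitrary game, and we do not classify rates faster than $1/n$. The dimension of our construction depends on the exponent, and it remains open whether one fixed dimension suffices.

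# Appendix

Appendix A reviews related work. Appendices B and C analyze the markets and the walk. Appendix D proves the theorems of Section 3, Appendix E proves the results of Section 4, and Appendix F proves Theorem 2.1.

## A Further Discussion on Related Work

**Repeated games with incomplete information.** Their speed of convergence is a related question, posed for mean payoffs and a known horizon. Zamir (1971) showed that the order $n^{-1/2}$ is attained. Sandomirskiy (2015) gave conditions for the orders $1/n$ and $n^{-1/2}$ in almost-fair games. Our mechanism depends on realized payoffs, and we make no claim about that model.

**Steering random resources.** Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022) correct realized resource levels by feedback in bandits with knapsacks. They obtain logarithmic or constant losses under non-degeneracy assumptions.

**Tools.** The exponent $\kappa$ and the harmonic function $\operatorname{Re}\zeta^\kappa$ are classical for Brownian motion in a wedge (Spitzer, 1958) and for random walks in cones (Denisov and Wachtel, 2015). Inequality (2) below is a standard weak-type martingale estimate (Burkholder, 1973). Geometrically weighted mixed actions are familiar from generalized matching pennies (Hansen et al., 2009). Letting one counter pay for another is standard for counter systems (see Ajdarów, 2025). We prove the specific estimates we need.

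## B Proofs for the Markets

We drop the market index, so in this appendix $\beta=A/(A+1)$. Tokens and fees are nondecreasing.

### B.1 Proof of Lemma 3.1

Let $\ell=1+\mathbb E\,d(\tau)$, and let $m(t)$ count the active rounds. Up to $\tau$, both $z(t)$ and $z(t)^2-m(t)$ are martingales.

For $x\ge1$, let $\theta$ be the first time that $|z|\ge x$. Doob's inequality gives $\mathbb P(\theta\le\tau)\le\ell/x$. Since $|z(\theta\wedge\tau)|\le2x$ and $|z|$ is a submartingale,

$$\mathbb E\,m(\theta\wedge\tau)=\mathbb E\,z(\theta\wedge\tau)^2\le2x\,\mathbb E|z(\tau)|\le2x\ell.$$

Markov's inequality now gives

$$\mathbb P\big(m(\tau)\ge x^2\big)\le3\ell/x.\tag{2}$$

This also holds trivially for $0<x<1$.

The lemma is trivial for $R<1$. Otherwise set $x=R^\beta$, so that $R=x^{1+1/A}$. Let $\tau'$ be the minimum of $\tau$ and the first time that $m(t)=\lfloor x^2\rfloor$.

In the $m$-th active round, $w=m^{-1/(2A)}$. Action $a$ earns $w^a$ tokens in conditional expectation. Its expected fee is $w^{a+1}$, except that $a=A-1$ is free. For every action, therefore,

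$$\mathbb E[\Delta Q]\le w^{-1}\mathbb E[\Delta r]+w^{A-1}.$$

Up to $\tau'$ we have $w^{-1}\le x^{1/A}$. Also, $\sum_{m\le M}m^{-(A-1)/(2A)}\le2M^{(A+1)/(2A)}$. Summing over rounds and using (2),

$$\begin{aligned}\mathbb E\,Q(\tau')&\le\ell x^{1/A}+2\,\mathbb E\Big[\big(\sqrt{m(\tau)}\wedge x\big)^{1+1/A}\Big]\\&\le\ell x^{1/A}+2\int_0^x2u^{1/A}\,\frac{3\ell}{u}\,du\ \le\ 13A\ell x^{1/A}.\end{aligned}$$

If $m(\tau)<x^2$, then $Q(\tau)=Q(\tau')$. Hence

$$\mathbb P(Q(\tau)\ge R)\le\frac{3\ell}{x}+\frac{13A\ell x^{1/A}}{R}\le\frac{16A\ell}{x}.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.3

Measure all coordinates from the start of the routine, and let $M=\lceil4AR^{2\beta}\rceil$. Action $a=0$ always earns a token, and $p_0\ge q^{A-1}/A$. Thus $Mp_0\ge4R$. By the Chernoff bound, $M$ draws contain fewer than $R$ zeros with probability at most $e^{-R}$.

Since $p_{a-1}=qp_a$, every action of Nature other than freeze gives

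$$\mathbb E[\Delta r]=\sum_{a=1}^{A-1}p_{a-1}y_a=q\sum_{a=1}^{A-1}p_ay_a\le q\,\mathbb E[\Delta Q].$$

Under freeze, the inequality between the two ends is immediate. Both increments lie in $\{0,1\}$, so

$$2^{\Delta r}(1-q)^{\Delta Q}\le1+\Delta r-q\Delta Q.$$

Hence $2^r(1-q)^Q$ is a nonnegative supermartingale. We have $q\le1/2$, $Q\le R$ and $qR=R^\beta$, so $(1-q)^Q\ge4^{-R^\beta}$. Markov's inequality at the end of the routine gives $\mathbb P(r>2R^\beta+2\ell)\le e^{-\ell}$.

Finally, $z$ is a martingale with increments in $[-1,1]$. The maximal Azuma inequality gives $\mathbb P(\max|z|>\sqrt{2M\ell})\le2e^{-\ell}$. $\blacksquare$

## C Proofs for the Walk

For $\mu\in[1/2,\kappa]$, let $h_\mu(\zeta)=\operatorname{Re}\zeta^\mu=|\zeta|^\mu\cos(\mu\arg\zeta)$, using the principal argument.

**Lemma C.1.** *There is $\rho\ge2$, depending only on $\kappa$, with the following property. Let $\zeta_0=D>\rho$. In each round, suppose that an agent decides whether to move, and that a move adds a fresh uniform element of $\{\pm1,\pm\mathrm i\}$. For every bounded stopping time $\tau$ no later than the exit time from $U$, and every $\mu\in[1/2,\kappa]$,*

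$$|\mathbb E\,h_\mu(\zeta_\tau)-D^\mu|\le1.\tag{3}$$

*Moreover,*

$$\mathbb E\big[f(\zeta_\tau)_+^\kappa\big]\ge(D^\kappa-1)/2.\tag{4}$$

*Proof.* If $f(\zeta)>0$, the distance from $\zeta$ to the cut $(-\infty,0]$ is at least $|\zeta|\sin\varphi_0$. Take $\rho$ large enough that this distance is at least $2$ on $U$.

A uniform step $X$ satisfies $\mathbb EX=\mathbb EX^2=\mathbb EX^3=0$. Taylor's theorem gives, uniformly over $\mu$ and $\zeta\in U$,

$$\mathbb E\,h_\mu(\zeta+X)-h_\mu(\zeta)=O(|\zeta|^{\kappa-4}).$$

The planar Laplacian of $|\zeta|^{-1}$ is $|\zeta|^{-3}$, so

$$\mathbb E|\zeta+X|^{-1}-|\zeta|^{-1}=\tfrac14|\zeta|^{-3}+O(|\zeta|^{-4}).$$

Since $\kappa<1$, the second difference exceeds the absolute value of the first when $\rho$ is large. Up to $\tau$, the process $h_\mu+|\zeta|^{-1}$ is then a submartingale, and $h_\mu-|\zeta|^{-1}$ is a supermartingale. Optional stopping and $|\zeta_\tau|\ge1$ give (3).

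For (4), it suffices to show $h_\kappa\le2f_+^\kappa$. If $f(\zeta)\le0$, then $h_\kappa(\zeta)\le0$. If $f(\zeta)=x>0$, the point $\zeta'=\zeta-x$ satisfies $f(\zeta')=0$, so $h_\kappa(\zeta')=0$. Integrating along the horizontal segment from $\zeta'$ to $\zeta$,

$$h_\kappa(\zeta)\le\int_0^x\kappa\,|\operatorname{Re}\zeta'+u|^{\kappa-1}\,du\le2(x/2)^\kappa\le2x^\kappa.\qquad\blacksquare$$

### C.1 Proof of Lemma 3.4

Because the learner draws $u$ uniformly, the steps $uv$ are independent and uniform whatever Nature does. Let $\tau\ge1$ be the duration. Set $\mu=\kappa-1/\log B$, which is at least $1/2$ for large $B$. On $U$,

$$\cos(\mu\arg\zeta)\ge\cos(\mu\varphi_0)=\sin(\varphi_0/\log B)\ge1/\log B.$$

The point $\zeta_{\tau-1}$ lies in $U$, and one step from $U$ changes each of $h_\mu$ and $|\zeta|^\mu$ by at most $1$. Therefore

$$|\zeta_\tau|^\mu\le(h_\mu(\zeta_\tau)+1)\log B+1.$$

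By (3), $\mathbb E|\zeta_\tau|^\mu\le4D^\kappa\log B$.

The process $|\zeta_t|^2-t$ is a martingale, $|\zeta_\tau|\le B+1$, and $B^{-\mu}=eB^{-\kappa}$. It follows that

$$\mathbb E\tau\le\mathbb E|\zeta_\tau|^2\le(B+1)^{2-\mu}\,\mathbb E|\zeta_\tau|^\mu\le C\epsilon B^2.$$

Failure implies $|\zeta_\tau|^2\ge B^2$ or $\tau\ge B^2$, so its probability is at most $C\epsilon$. On success, $f(\zeta_\tau)\le\Lambda\rho$, and hence $f(\Delta W)=f(\zeta_\tau)-D\le-D/2$. $\blacksquare$

## D Proofs of Section 3

### D.1 Proof of Theorem 3.2

Fix a large $n$ and thresholds $D_i=c_in^{\eta_i}$ for $0\le i\le k$, with constants chosen below. Put $D=D_k$. Nature's strategy $\nu_n$ is as follows.

* In the source, draw uniform signs until $d_0\ge D_0$, and then freeze forever.
* In market $i\le k$, use the tapering strategy until $d_i\ge D_i$, and then freeze forever.
* In market $k+1$, always use the tapering strategy.
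* In the walk, draw independent uniform actions.

Freezing keeps the corresponding debt constant. Write $Q=Q_{k+1}$.

**Step 1: Nature forces a debt.** We claim that, for every learner strategy and all large $n$,

$$\mathbb P(d_k(n)<D)\le\frac18+\frac{2k\,\mathbb EV(S_n)}{D}.\tag{5}$$

Let $\tau_i$ be the minimum of $n$ and the first time that $d_i\ge D_i$. Let $E_i=\{d_i(n)\ge D_i\}$. Stopping the martingale $z_0(t)^2-t$ at $\tau_0$ gives $\mathbb P(E_0^c)\le(D_0+1)^2/n$.

For $1\le i\le k$, on $E_{i-1}\cap E_i^c$ we have $\tau_i=n$, and either $V(S_n)\ge D_{i-1}/2$ or $Q_i(\tau_i)\ge D_{i-1}/2$. Always $d_i(\tau_i)\le D_i+2$. Lemma 3.1 yields

$$\mathbb P(E_{i-1}\cap E_i^c)\le\frac{2\,\mathbb EV(S_n)}{D_{i-1}}+C\,\frac{D_i+3}{D_{i-1}^{\beta_i}}.$$

The last term tends to $Cc_ic_{i-1}^{-\beta_i}$, where $C$ does not depend on the constants $c_0,\dots,c_k$. Choose these constants successively small enough and sum over $i$. Since $D_{i-1}\ge D$ for large $n$, this proves (5).

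**Step 2: The learner must pay or risk a long excursion.** Let $B\ge4D$, and let $L$ be any number with $L\ge1+\mathbb EV(S_n)$. Put $\zeta_t=D+W(t)$. Let $\tau$ be the minimum of $n$, the exit time from $U$, and the first time that $f(\zeta_t)\ge B$. Let $F=\{f(\zeta_\tau)\ge B\}$.

There are three cases. If $\zeta_\tau\notin U$, then $f(\zeta_\tau)\le\Lambda\rho$. On $F$, we have $f(\zeta_\tau)\le B+\Lambda$. Otherwise $\tau=n$ and $f(\zeta_n)<B$, and the definition of $V$ gives

$$f(\zeta_n)\le D\,\mathbf 1_{E_k^c}+\min(Q(n),B)+V(S_n).$$

Since $d_{k+1}\le V$ and $\kappa>\beta$, Lemma 3.1 implies

$$\mathbb E\min(Q(n),B)^\kappa\le CL\int_0^Bx^{\kappa-1-\beta}\,dx\le CLB^{\kappa-\beta}.$$

Now combine (4), (5), the subadditivity of $x\mapsto x^\kappa$, and $\mathbb EV(S_n)^\kappa\le L$. This gives

$$\frac{D^\kappa-1}{2}\le C+CB^\kappa\,\mathbb P(F)+\frac{D^\kappa}{8}+CLB^{\kappa-\beta}.$$

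As $L,B\ge1$, we conclude that

$$D^\kappa\le CB^\kappa\,\mathbb P(F)+CLB^{\kappa-\beta}.\tag{6}$$

**Step 3: Long excursions are costly.** Take $B=n^b$, which exceeds $4D$ for large $n$ because $\eta<b$. Take $L=1+\max_{t\le2n}\mathbb EV(S_t)$, and let $N=\lfloor B^2/(32\Lambda^2)\rfloor\le n$.

On $F$, we have $f(W(\tau))\ge3B/4$. By Doob's inequality, with conditional probability at least $1/2$, the walk stays within $B/(4\Lambda)$ of $W(\tau)$ for the next $N$ rounds. In that case $f(W)\ge B/2$ in all those rounds. If also $Q(2n)\le B/4$, then $V\ge B/4$ in all of them. Thus

$$2nL\ge\frac{NB}{4}\Big(\frac12\mathbb P(F)-\mathbb P(Q(2n)>B/4)\Big).$$

By Lemma 3.1 and $n=B^{3-\beta}$,

$$\mathbb P(F)\le CnLB^{-3}+CLB^{-\beta}\le CLB^{-\beta}.$$

Substituting into (6) gives $L\ge cD^\kappa B^{\beta-\kappa}\ge cn^\gamma$. The first claim follows from (1) and $\gamma>0$.

The rounds attaining the maximum tend to infinity, because $t\,\mathrm{err}_t\le Ct$. This proves the second claim. $\blacksquare$

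### D.2 Proof of Theorem 3.5

Fix any strategy of Nature. Choose $j_0$ large enough that Lemmas 3.3 and 3.4 apply and all routines finish within their epoch. This is possible because $\eta<b<1/2$, $\eta_i\le1/2$ and $\beta_i<1$.

**Step 1: Good epochs.** Call epoch $j$ *good* if $j\ge j_0$ and both of the following hold:

* Every call of Buy in the epoch collects its tokens.
* For each $0\le i\le k$, the debt generated at level $i$ since the start of the epoch never exceeds $R_i(j-1)$ during the epoch.

Call it *bad* otherwise.

Apply Lemma 3.3 with $\ell=2j$ to markets $1,\dots,k$, and the maximal Azuma inequality to the source. Except with probability $C4^{-j}$, all purchases succeed and the generated debt at level $i\le k$ is at most $Cj^{2i+1}2^{j\eta_i}$. This is at most $R_i(j-1)$ once $j_0$ is large. Hence

$$Z=\sum_{j\ge0}2^j\,\mathbf 1\{\text{epoch }j\text{ is bad}\}\qquad\text{satisfies}\qquad\mathbb EZ\le C.$$

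**Step 2: The first $k$ constraints.** Let round $n$ lie in epoch $J$. Each debt at time $n$ is at most the sum of the debts generated in the individual epochs up to time $n$.

If epochs $j-1$ and $j$ are both good, the tokens bought in market $i$ during epoch $j-1$ cover the level-$(i-1)$ debt of epoch $j$. Otherwise that debt is at most $2^{j+1}$, and we charge it to a bad epoch. Thus

$$\sum_{i\le k}\big(d_{i-1}(n)-Q_i(n)\big)_+\le CZ.$$

**Step 3: The walk constraint.** By subadditivity, $f(W(n))-Q_{k+1}(n)$ is at most the sum over epochs of $f(\Delta W)-\Delta Q_{k+1}$, with the last epoch truncated at $n$.

In a completed good epoch $j$, this term is at most $-R_k(j)$. If the walk succeeds, this is Lemma 3.4. If it fails, then $f(\Delta W)\le\Lambda(B_j+1)-2R_k(j)$, and the purchase cancels the first part. The resulting margin covers the level-$k$ debt of epoch $j+1$ whenever that epoch is good.

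In a bad epoch, the term is at most $\Lambda2^j$. If the current epoch $J$ is good, its term is nonpositive unless lines 3–4 of the algorithm are in progress at time $n$. Call this event $I$. On $I$ the term is at most $\Lambda(B_J+1)$. Therefore

$$\big(f(W(n))+d_k(n)-Q_{k+1}(n)\big)_+\le CZ+CB_J\mathbf 1_I.$$

Put $\epsilon_j=(2R_k(j)/B_j)^\kappa\log B_j$. For $J\ge j_0$, the duration of lines 3–4 is at most

$$H=(\text{duration of the walk})+CB_J^{2\beta}\,\mathbf 1\{\text{the walk fails}\}.$$

The variable $H$ depends only on the steps of the walk, which are independent of the starting round. By Lemma 3.4,

$$\mathbb P(I)\le\frac{\mathbb EH}{2^{J-1}}\le C\epsilon_JB_J^2\,2^{-J}.$$

Since $2^J=B_J^{3-\beta}$, we get $B_J\,\mathbb P(I)\le C\epsilon_JB_J^\beta$. For $J<j_0$ the event $I$ is empty.

**Step 4: The last debt.** Market $k+1$ is used only after a failed walk. Integrating the tail bound of Lemma 3.3 shows that one such purchase generates expected debt at most $CB_j^\beta$. Hence

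$$\mathbb E\,d_{k+1}(n)\le C\sum_{j_0\le j\le J}\epsilon_jB_j^\beta.$$

Finally, $\epsilon_jB_j^\beta\le Cj^{2k+3}2^{j\gamma}$ and $\gamma>0$. Adding the bounds gives $\mathbb EV(S_n)\le Cn^\gamma(\log n)^{2k+3}$. Equation (1) completes the proof. $\blacksquare$

## E Proofs of Section 4

Steps 1 and 2 of Appendix D.1 do not use admissibility, and they involve $V$ only at time $n$. Below, Nature plays $\nu_n$ in the lower bounds, and $L=1+\mathbb EV(S_n)$.

### E.1 Proof of Proposition 4.1

Nature's walk actions are independent of a blind learner's entire action sequence. Thus $W(n)$ is symmetric, and $\mathbb P(f(W(n))\ge0)\ge1/2$.

If $f(W(n))\ge0$ and $d_k(n)\ge D$, then $V(S_n)\ge D/2$ or $Q_{k+1}(n)\ge D/2$. By (5), Markov's inequality and Lemma 3.1,

$$\frac12\le\frac18+\frac{CL}{D}+\frac{CL}{D^\beta}.$$

So $L\ge cn^{\eta\beta}$, and (1) gives the claim. $\blacksquare$

### E.2 Proof of Theorem 4.2

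For the lower bound, take $B=\sqrt n\log n$ in (6). The event $F$ requires $\max_{t\le n}|W(t)|\ge B/(2\Lambda)$. The maximal Azuma inequality, applied to both coordinates, gives $\mathbb P(F)\le4e^{-c\log^2n}$. Thus $B^\kappa\,\mathbb P(F)\to0$, and

$$L\ge cD^\kappa B^{\beta-\kappa}\ge cn^{\gamma'}/\log n.$$

For the upper bound, put $j=\lceil\log_2n\rceil$ and $B=\sqrt n/2$. Run lines 1, 3 and 4 of Algorithm 1 once, with $B$ in place of $B_j$, starting lines 1 and 3 in round one. For large $n$, all routines finish by round $n$, and Lemma 3.4 applies because $\eta<1/2$.

As in Step 1 of Appendix D.2, with probability at least $1-C4^{-j}$, all purchases succeed and $d_i(n)\le R_i(j)$ for $0\le i\le k$. On this event, $V(S_n)=d_{k+1}(n)$. Always $V(S_n)\le Cn$. Lemmas 3.3 and 3.4 now give

$$\mathbb EV(S_n)\le Cn4^{-j}+C\big(R_k(j)/B\big)^\kappa B^\beta\log B\le Cn^{\gamma'}(\log n)^{2k+3}.$$

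Both bounds transfer to $\mathrm{err}_n$ by (1). $\blacksquare$

## F Proof of Theorem 2.1

Blackwell's bound restricts both exponents to $[1/2,1]$. With target $\{0\}$, the zero game has both exponents equal to $1$. Matching pennies has both equal to $1/2$, since a uniform Nature makes $S_n$ a simple random walk.

Fix $\alpha\in(1/2,1)$, and put $\delta=1-\alpha\in(0,1/2)$. For the anytime exponent, let $\bar b=1/(3-\beta)$. For the known-horizon exponent, let $\bar b=1/2$. In both cases, $\beta\bar b\to1/2$ as $A_{k+1}\to\infty$. Choose the order of the last market so that $\beta\bar b>\delta$.

The interval

$$\big(\delta/\beta,\ \ \delta+(1-\beta)\bar b\big)$$

is then nonempty and contained in $(0,\bar b)$. Choose a rational $\eta$ in it, and write $2\eta=u/v$ with integers $1\le u<v$. Take $k=v-u$ and $A_i=u+i-1$ for $i\le k$. The product $\beta_1\cdots\beta_k$ telescopes to $u/v$, so $\eta_k=\eta$.

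Finally, set

$$\kappa=\frac{\beta\bar b-\delta}{\bar b-\eta}.$$

The two bounds on $\eta$ say exactly that $\beta<\kappa<1$. By construction,

$$\kappa\eta-(\kappa-\beta)\bar b=\delta.$$

For the first choice of $\bar b$, the game is admissible, and Theorems 3.2 and 3.5 give $\alpha^*=\alpha$. For the second, Theorem 4.2 gives $\alpha^{\rm kh}=\alpha$. In this case the target is also approachable, by Theorem 3.5 if $\eta<b$, and in general by the following strategy: restart the known-horizon strategy on each epoch, padding the $j$-th epoch's worth of rounds into blocks of length $j$ instead of $2^j$. That is, play consecutive blocks of lengths $1,2,3,\dots$, and use a fresh copy of the known-horizon strategy in each. Since $V$ is subadditive, the completed blocks contribute $o(n)$ to $\mathbb EV(S_n)$, and the current block contributes $O(\sqrt n)$. $\blacksquare$
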